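\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.5in, right=1.5in, top=1.3in, bottom=1.4in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\vspace{-3em}A short proof of log-concavity and log-convexity of moments of averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For i.i.d.\ positive random variables with a finite moment of order $p$, the $p$-th moments of their averages form a log-concave sequence if $0<p<1$, and a log-convex one if $p<0$ or $p\geq 1$. Lamkin and Tkocz proved this for $p<1$ and, from the index $p^2$ on, for positive integers $p$. The general case is due to Gon\c{c}alves, Madrid and Ramos. We give one short proof for all these exponents, using only the inequalities of H\"older and Minkowski. We also shorten the proof of the log-concavity theorem of Lamkin and Tkocz for nonnegative functions which vanish at $0$ and have a completely monotone derivative.
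\end{abstract}

\bigskip

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 60E15; Secondary 05A20, 26D15.

\noindent {\em Key words.} log-convexity, log-concavity, sample means, H\"older's inequality
\end{footnotesize}

\bigskip

\section{Introduction and results}

Let $X_1,X_2,\ldots$ be i.i.d.\ nonnegative random variables with partial sums $S_n=X_1+\dots+X_n$. Given a nonnegative function $f$ and a real exponent $p$, set
\[
a_n=\E f\left(\frac{S_n}{n}\right),\qquad b_n=\E\left(\frac{S_n}{n}\right)^p,\qquad n=1,2,\ldots.
\]
We compare three consecutive terms of these sequences. As usual, $(x_n)_{n\geq1}$ is log-convex if $x_n^2\leq x_{n-1}x_{n+1}$ for all $n\geq2$, and log-concave if the opposite inequalities hold.

The question comes from Lamkin and Tkocz \cite{LT}. Using Laplace transforms, they showed that $(b_n)$ is log-convex for $p<0$ and log-concave for $0<p<1$. For positive integers $p$, they obtained $b_n^2\leq b_{n-1}b_{n+1}$ when $n\geq p^2$, by expanding $b_n$ over the partitions of $p$ and estimating second derivatives. They conjectured that this inequality holds for all real $p>1$ and all $n\geq2$. Jiao and Li \cite{JL} confirmed it for gamma distributions and, when $p$ is an integer, for Poisson distributions. Ouimet \cite{Ou} did so for Bernoulli distributions. Gon\c{c}alves, Madrid and Ramos \cite{GMR} then derived the whole range of $p$ from a stronger, pointwise inequality. They construct a matrix indexed by pairs of subsets of the sample, whose entries are rational functions of the $X_i$, and verify three summation identities for it.

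Our aim is a direct proof of the result on moments, with no expansion, integral representation or averaging matrix.

\begin{theorem}[\cite{LT,GMR}]\label{thm:mom}
Let $p\neq0$ be real. Let $X_1,X_2,\ldots$ be i.i.d.\ nonnegative random variables, positive if $p<1$, with $\E X_1^p<\infty$. Then $(b_n)_{n\geq1}$ is log-convex if $p\geq1$ or $p<0$, and log-concave if $0<p<1$.
\end{theorem}

This contains Theorem 4 and Conjecture 1 of \cite{LT}. (If $p>0$ and $\E X_1^p=\infty$, every $b_n$ is infinite and there is nothing to prove.) The idea is that the $L_p$ norms of $S_{n-1}$, $S_n$ and $S_{n+1}$ can all be read off the single function $t\mapsto\|S_{n-1}+t\|_p$, which is convex for $p>1$ and concave for $p<1$. Two applications of H\"older's inequality then give the theorem.

For $p<1$, the results of \cite{LT} extend beyond power functions. A smooth function $g$ on $(0,\infty)$ is completely monotone if $(-1)^kg^{(k)}\geq0$ for all $k\geq0$. Bernstein's theorem (see \cite[Section XIII.4]{Fel}) says that these are exactly the finite-valued functions of the form
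\begin{equation}\label{eq:Bern}
g(x)=\int_{[0,\infty)}e^{-tx}\,\dd\mu(t),\qquad x>0,
\end{equation}
with $\mu$ a nonnegative Borel measure. The next two statements cover Theorems 1 and 2 of \cite{LT}. In both, the $a_n$ are allowed to be infinite.

\begin{theorem}[\cite{LT}]\label{thm:cm}
If $f\colon(0,\infty)\to(0,\infty)$ is completely monotone and the $X_i$ are i.i.d.\ and positive, then $(a_n)_{n\geq1}$ is log-convex.
\end{theorem}

\begin{theorem}\label{thm:bf}
If $f\colon[0,\infty)\to[0,\infty)$ vanishes at $0$, $f'$ is completely monotone, and the $X_i$ are i.i.d.\ and nonnegative, then $a_{n-1}+a_{n+1}\leq2a_n$ for all $n\geq2$. In particular, $(a_n)_{n\geq1}$ is log-concave.
\end{theorem}

The original proof of Theorem \ref{thm:cm} takes only a few lines and we do not improve on it. We repeat it because its key inequality also gives Theorem \ref{thm:bf} at once. In \cite{LT}, log-concavity is obtained from a pointwise comparison under a double integral, which rests on the monotonicity and concavity of an auxiliary function. The concavity of $(a_n)$ is implicit there, and aiming for it makes that comparison unnecessary.

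Section 2 proves the three theorems in turn. Section 3 treats the case of equality and explains what our argument owes to \cite{GMR}.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:mom}}

Write $\|Y\|_p=(\E Y^p)^{1/p}$. For $p>1$ and nonnegative $Y,Z$ with finite $p$-th moments, the inequalities of H\"older and Minkowski read
\[
\E\, YZ^{p-1}\leq\|Y\|_p\|Z\|_p^{p-1},\qquad \|Y+Z\|_p\leq\|Y\|_p+\|Z\|_p.
\]
For $p<1$, $p\neq0$, and positive $Y,Z$ with finite $p$-th moments, both are reversed (see \cite[Chapter VI]{HLP}).

The theorem is trivial if $p=1$ or $X_1=0$ a.s., so we exclude these cases. Fix $n\geq2$ and rescale the $X_i$ so that $\|S_n\|_p=1$. Put $m=\|S_{n-1}\|_p>0$. Since
\[
b_n^2=\left(\frac1{n^2}\right)^p,\qquad b_{n-1}b_{n+1}=\left(\frac{m\|S_{n+1}\|_p}{n^2-1}\right)^p,
\]
we have to show that $m\|S_{n+1}\|_p$ is at least $1-n^{-2}$ when $p>1$, and at most $1-n^{-2}$ when $p<1$.

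Consider the deterministic function $N(t)=\|S_{n-1}+t\|_p$, $t\geq0$, and let
\[
U=N(X_n),\qquad V=N(X_{n+1}),\qquad W=N(X_n+X_{n+1}),\qquad c=\E U^{p-1}.
\]
The variables $U,V$ are i.i.d., and $U\geq N(0)=m$. By independence, $\E U^p=\E S_n^p=1$ and $\|W\|_p=\|S_{n+1}\|_p$. In particular, $mc\leq\E U^p=1$.

Let $p>1$. By symmetry, $\E X_iS_n^{p-1}=1/n$ for each $i\leq n$. Hence H\"older's inequality, applied conditionally on $X_n$, gives
\begin{equation}\label{eq:down}
1-\frac1n=\E\, S_{n-1}(S_{n-1}+X_n)^{p-1}\leq\E\, mU^{p-1}=mc.
\end{equation}
By Minkowski's inequality $N$ is convex, so $N(x+y)-N(y)\geq N(x)-N(0)$ for $x,y\geq0$. Thus $W\geq U+V-m$. As $\|UV\|_p=1$, H\"older's inequality gives
\begin{equation}\label{eq:up}
\|S_{n+1}\|_p\geq\E\, W(UV)^{p-1}\geq\E\,(U+V-m)(UV)^{p-1}=2c-mc^2.
\end{equation}
Multiplying by $m$ and using $0\leq1-mc\leq1/n$, we conclude that
\begin{equation}\label{eq:end}
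m\|S_{n+1}\|_p\geq1-(1-mc)^2\geq1-\frac1{n^2}.
\end{equation}

For $p<1$, H\"older's inequality is reversed and $N$ is concave, so every inequality in \eqref{eq:down} and \eqref{eq:up} is reversed. Then $1-mc\geq1/n$, and both inequalities in \eqref{eq:end} are reversed too. \qed

\subsection{Proof of Theorem \ref{thm:cm}}

We follow \cite{LT}. For $t\geq0$, let $u_n(t)=\E e^{-tS_n/n}=(\E e^{-tX_1/n})^n$. Write $e^{-tX_1/n}$ as the product of two factors $e^{-tX_1/(2n)}$. H\"older's inequality with exponents $\frac{2n}{n-1}$ and $\frac{2n}{n+1}$ yields
\begin{equation}\label{eq:u}
u_n(t)\leq\sqrt{u_{n-1}(t)u_{n+1}(t)},\qquad n\geq2.
\end{equation}
If $\mu$ represents $f$ as in \eqref{eq:Bern}, then by Tonelli's theorem and the Cauchy--Schwarz inequality, $a_n=\int u_n\,\dd\mu\leq\int\sqrt{u_{n-1}u_{n+1}}\,\dd\mu\leq\sqrt{a_{n-1}a_{n+1}}$. \qed

\subsection{Proof of Theorem \ref{thm:bf}}

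Let $\mu$ represent $f'$ as in \eqref{eq:Bern}. Integrating $f'$ over $(0,S_n/n)$ and taking expectations, we get
\[
a_n=f(0+)\big(1-\mathbb{P}(X_1=0)^n\big)+\mu(\{0\})\,\E X_1+\int_{(0,\infty)}\frac{1-u_n(t)}{t}\,\dd\mu(t),
\]
where $0\cdot\infty=0$ and the first term allows for a jump of $f$ at $0$. By \eqref{eq:u} and the AM--GM inequality, $u_n(t)$ is convex in $n$. So all three terms are nonnegative and concave in $n$, whence $a_{n-1}+a_{n+1}\leq2a_n$. Log-concavity follows from the AM--GM inequality. \qed

\section{Final remarks}

\begin{remark}
In Theorem \ref{thm:mom}, if $p\neq1$ and $X_1$ is not a.s.\ constant, the inequality between $b_n^2$ and $b_{n-1}b_{n+1}$ is strict for every $n\geq2$. Indeed, $S_{n-1}$ and $S_{n-1}+t$ are then not proportional for any $t>0$, so H\"older's inequality in \eqref{eq:down} is strict, and hence so is the last inequality in \eqref{eq:end}. For Bernoulli variables and $p>1$, strictness was shown in \cite{Ou}.
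\end{remark}

\begin{remark}
The way the factor $1-n^{-2}$ arises was suggested by \cite{GMR}. For two blocks of length $n$, with sums $A+x$ and $B+y$ where $x,y$ are single summands, the computation there writes $(A+x)(B+y)-xy$ as a convex combination of $A(B+x+y)$ and $B(A+x+y)$, and averages over the choice of $x$ and $y$. The counterpart of that expression in our proof is
\[
m(U+V-m)=UV-(U-m)(V-m).
\]
Independence lets us integrate out $S_{n-1}$ first, so that the convexity of $N$ replaces the coupling between different splittings of $2n$ variables. For the same reason, our proof does not recover the convex order comparison for exchangeable variables established in \cite{GMR}.
\end{remark}

\end{document}
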